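\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\NEP}{{\sf NEP}_1}
\newcommand{\smax}{s_{\sf max}}
\newcommand{\Scap}{S_{\sf cap}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\oS}{\overline{S}}
\newcommand{\oD}{\overline{D}}

\begin{document}

\title{The Paradox of Side Payments \\ and the Right to Refuse Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the pricing game of Altman, Caron and Kesidis (linear demand, market shares inversely proportional to prices), regulated side payments hurt the access providers who receive them. We ask why they would not decline the money. Each of $n$ access providers first chooses how much of the regulated fee to claim, and they then play their highest price equilibrium. Strategies are pure, and content providers post a common price without observing the claims. For $n\ge5$ there is at most one equilibrium with positive prices: everyone claims the full fee up to an explicit ceiling, waives the excess, and earns less than under neutrality. For $n=2,3,4$ and suitable fees, there is also an equilibrium in which all but one provider refuse outright. As $n$ grows, the ceiling tends to the fraction $(\sqrt5-1)/2$ of the largest compulsory fee compatible with positive prices. For large $n$ and fees that are not too high, an equilibrium with the same limit exists when content providers do observe the claims.
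\end{abstract}

\section{Introduction}

Whether Content Providers (CPs) should pay Internet Service Providers (ISPs) for the traffic they deliver is a recurring question in the net neutrality debate. Altman, Caron and Kesidis \cite{ack} found that, when providers compete for sticky customers, such side payments lower the revenue of their recipients. Beyond a small threshold, they even drive the recipients' usage-based prices to zero.

What would ISPs do if the payment were optional? The literature suggests two opposite answers. According to \cite{ack}, revenue at given prices is monotone in the fee, so whoever controls the fee would push it to an extreme. According to Kesidis \cite{kesidis}, who considers a single ISP, a fee that lowers equilibrium revenue would be ``simply rejected.''

In this paper, we keep the demand and stickiness models of \cite{ack} and turn the regulated fee into an entitlement, of which each ISP may claim any part. We consider pure strategies and a common CP price, and we let the ISPs play their highest price equilibrium. Our main model supposes that claims are seen by rival ISPs, but not by CPs when they set their prices.

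Neither answer then describes the equilibria with positive prices. With five or more ISPs, nobody refuses, although all would gain if all did. Yet nobody claims more than a certain ceiling, even when entitled to many times that amount. The ceiling lies strictly below the threshold of \cite{ack}, and the ratio of threshold to ceiling tends to the golden ratio as the number of ISPs grows. The number five is sharp: with two, three or four ISPs, outright refusal can occur.

Subsection \ref{sec:related} reviews earlier work and section \ref{sec:setup} sets up the pricing game. Section \ref{sec:optional} studies the game of claims. Section \ref{sec:public} lets the CPs observe the claims in a market with many ISPs, and section \ref{sec:conclusion} concludes.

\subsection{Related Work}
\label{sec:related}

The paradox first appears in \cite{six}, for one ISP and two CPs. In \cite{ack}, the game is solved for two providers of each type and computed for up to nine. In both papers the fee is compulsory and the same for all recipients.

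The closest work on fees chosen by their recipients is that of Coucheney, Maill\'e and Tuffin \cite{cmt}. They study two competing ISPs and one CP with flat-rate subscriptions, and side payments are set in a first stage, possibly by the ISPs. We treat usage-based prices and any number of providers, and our main findings concern how the outcome depends on that number. Maill\'e and Schwartz \cite{ms} ask the mirror question of whether CPs would volunteer to pay.

It is well known that a firm may accept a handicap in order to soften price competition. This is the ``puppy dog'' strategy of Fudenberg and Tirole \cite{ft}. It also drives strategic delegation \cite{fj,sklivas} and the inflated cost accounting of \cite{abb}. Waiving a fee is an instance of it. To our knowledge, the resulting equilibria had not been determined for the present model, where the pricing stage has several equilibria and a single claim can destroy all those with positive prices.

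We borrow two standard techniques: monotone iteration of best responses \cite{mr}, and the use of a market aggregate as a strategic variable \cite{aep}.

\section{Problem set-up}
\label{sec:setup}

\subsection{Demand, Stickiness and Claims}

There are $n\ge2$ ISPs with prices $p_i\ge0$ and $m\ge1$ CPs with prices $q_j\ge0$. We normalize maximal price and maximal demand to $1$. Users of ISP $i$ and CP $j$ consume $1-p_i-q_j$, and prices are constrained to keep this non-negative. The share of ISP $i$ is
\[
\sigma_i=\frac{1/p_i}{\sum_l 1/p_l},
\]
and the share $\sigma'_j$ of CP $j$ is defined likewise. If some providers of one type charge zero, they split the users equally.

A regulator fixes an entitlement $p_s\in(0,1)$, and ISP $i$ \emph{claims} $s_i\in[0,p_s]$ per unit of its traffic. Revenues are
\begin{align*}
U_{1i}&=\sigma_i\sum_j\sigma_j'\,(1-p_i-q_j)(p_i+s_i),\\
U_{2j}&=\sigma_j'\sum_i\sigma_i\,(1-p_i-q_j)(q_j-s_i).
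\end{align*}
The game of \cite{ack} is the case $s_1=\dots=s_n=p_s$.

Throughout, we consider equilibria in which the CPs post a common price $q\in(0,1)$ and earn positive revenue, and all demands are positive. An equilibrium is \emph{interior} if all ISP prices are positive. We rescale by $c:=1-q$ and write
\[
P_i=\frac{p_i}{c},\quad S_i=\frac{s_i}{c},\quad \Scap=\frac{p_s}{c},\quad
Q=\frac qc,\quad \Pi_i=\frac{U_{1i}}{c^2}=\sigma_i(1-P_i)(P_i+S_i).
\]

\subsection{Pricing by the ISPs}

Fix $c$ and the claims $\bS$. A \emph{price equilibrium} is a Nash equilibrium of the game among the ISPs alone. For positive prices, set
\[
h:=\Big(\sum_l\frac1{P_l}\Big)^{-1},\qquad
a_i:=\Big(\sum_{l\ne i}\frac1{P_l}\Big)^{-1},\qquad
d_i:=\sigma_i(1-P_i)=\sigma_i-h,
\]
so that $\sigma_i=h/P_i=a_i/(a_i+P_i)$. Define
\[
G(P,a):=a-\frac{(P+a)^2}{1+a},\qquad
\psi(P,S):=\frac{PS}{P+S}+\frac{P^2}{1-P}.
\]
Differentiation shows that
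\begin{equation}\label{signs}
\frac{\partial\Pi_i}{\partial P_i},\qquad G(P_i,a_i)-S_i,\qquad h-\psi(P_i,S_i)
\qquad\text{have the same sign.}
\end{equation}
The function $G$ is jointly concave, decreasing in $P$, and increasing in $a$, since $\partial_aG=(1-P)^2/(1+a)^2$. The function $\psi$ is strictly increasing in both arguments.

It follows that $\Pi_i$ is single-peaked in $P_i$. A positive vector $\bP$ is thus a price equilibrium iff the quantities \eqref{signs} vanish for all $i$. In that case equal claims give equal prices, and a higher claim gives a lower price. Substituting $S_i=G(P_i,a_i)$ removes the claim from the revenue:
\begin{equation}\label{reduced}
\Pi_i=(1-P_i)^2\,\frac{a_i}{1+a_i}.
\end{equation}
Every positive price equilibrium also satisfies
\begin{equation}\label{bounds}
P_i\le d_i,\qquad P_i\le\frac1{n+1},\qquad S_i\le\Pi_i<\frac1{n^2}.
\end{equation}
The first bound restates $h\ge\psi(P_i,0)$. Applied to the most expensive ISP, whose share is at most $1/n$, it gives the second. A deviation to price zero would earn $S_i$, so $S_i\le\Pi_i$. The last bound follows from \eqref{reduced} and $a_i\le1/(n^2-1)$.

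\begin{lemma}\label{lem:select}
Simultaneous best responses, started from the neutral prices $P_i=1/(n+1)$, converge to a price equilibrium $\bP(\bS)$, which is non-increasing in $\bS$. If positive price equilibria exist, then $\bP(\bS)$ is the greatest of them and every ISP weakly prefers it to the others. Otherwise $\bP(\bS)=\mathbf 0$ and $\Pi_i=S_i/n$.
\end{lemma}

\begin{proof}
The best response is $\big(\sqrt{(1+a_i)(a_i-S_i)_+}-a_i\big)_+$. Here we put $a_i=0$ when a rival charges zero, and break ties in favor of price zero. This expression is continuous, non-decreasing in rival prices and non-increasing in $S_i$.

The neutral prices are a fixed point for $\bS=\mathbf0$. The iteration therefore decreases to a fixed point, which is non-increasing in $\bS$. By \eqref{bounds}, every iterate dominates every positive price equilibrium. A fixed point with one zero coordinate is $\mathbf0$. Finally, the best revenue available to ISP $i$ is non-decreasing in $a_i$.
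\end{proof}

\subsection{Pricing by the CPs}

Let $N(q):=\sum_i\sigma_i(1-p_i-q)(q-s_i)$. A CP whose rivals charge $q$ earns $N(q_j)/(1+Aq_j)$, with $A=(m-1)/q$. The derivative has the sign of $(1+Aq_j)N'(q_j)-AN(q_j)$, which decreases in $q_j$ because $N''<0$. So the CPs are in equilibrium iff $qN'(q)=\theta N(q)$, where $\theta:=1-1/m$.

With $\oD:=\sum_i d_i$, $\oS:=\sum_i\sigma_iS_i$ and $E:=\sum_i d_iS_i$, this condition reads
\begin{equation}\label{cp}
Q^2=\big(\oS+\oD/m\big)\,Q+\theta E,\qquad c=\frac1{1+Q}.
\end{equation}
The quadratic has exactly one positive root. At a positive price equilibrium, \eqref{bounds} gives $E/\oD<\oD$. Evaluating the quadratic at $E/\oD$ then shows that $Q>E/\oD$, which says that CP revenue is positive. Hence every positive rescaled price equilibrium determines exactly one interior Nash Equilibrium Point (NEP) of the full pricing game.

\subsection{Compulsory side payments}

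When all claims are equal, the interior NEPs are parametrized by the common rescaled price $P\in(0,\frac1{n+1}]$, through
\begin{equation}\label{sym}
S(P)=\frac{P\,(1-(n+1)P)}{n-1+P},\qquad s(P)=\frac{S(P)}{1+Q(P)}.
\end{equation}
Here $c\ge1/2$, because $N'(q)\ge0$ gives $Q\le S+1-P\le1$.

Let $\smax:=\max_P s(P)$. This is the threshold of \cite{ack}, about $4.64\%$ for $n=m=2$. For $s\le\smax$, let $\NEP(s)$ be the interior NEP with the highest ISP price. We shall need the paradox in the following form.

\begin{lemma}\label{lem:paradox}
On $I:=[\frac1{2n+1},\frac1{n+1}]$, the fee $s(P)$ is strictly decreasing and ISP revenue is strictly increasing. The NEP given by $P\in I$ is $\NEP(s(P))$.
\end{lemma}

\begin{proof}
Let $u=P/(1-P)\in[\frac1{2n},\frac1n]$, and put
\[
\mu=\frac{P+S}{1-P}=\frac{nu}{n-1+nu},\qquad T=\frac S{1-P}=\mu-u,\qquad \nu=\frac{Q-S}{1-P}.
\]
Then $\mu<1$ increases with $u$. Since $(n-1+nu)^2>n(n-1)$, $T$ strictly decreases with $u$. Equation \eqref{cp} becomes $\nu=1/m+\theta T/(T+\nu)$. So $\nu$ is non-decreasing in $T$, and $\nu/T$ is decreasing in $T$.

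Demand equals $1/(1+\mu+\nu)$, whence
\[
s=\frac{T}{1+\mu+\nu},\qquad nU_{1i}=\frac{\mu}{(1+\mu+\nu)^2}.
\]
Both monotonicity statements follow. Any other interior NEP with the same fee has $P<\frac1{2n+1}$. Its ISP price $sP/S(P)$ is lower, because $P/S(P)$ is increasing.
\end{proof}

\section{Optional Side Payments}
\label{sec:optional}

The ISPs now choose their claims simultaneously and observe one another's choices. All providers then set prices. The CPs are billed afterwards, so they anticipate the equilibrium claims but cannot react to a deviation. This is also the natural assumption for local ISPs facing CPs whose prices are set for many markets at once.

A \emph{claim equilibrium} consists of claims and prices such that:
\begin{itemize}
\item[(E1)] $\bP=\bP(\bS)$;
\item[(E2)] with $q$ fixed, no ISP gains by changing its claim, given that ISP prices move to $\bP(\bS')$ under the new claims $\bS'$;
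\item[(E3)] $q$ is an equilibrium price among the CPs.
\end{itemize}

Payoffs in (E2) are discontinuous, since prices may collapse to zero. Interior equilibria can nevertheless be recognized by a simple test. Define
\[
\omega_i:=\frac{2P_i(1-d_i)}{d_i},\qquad
\beta_i:=\frac{\omega_i}{1+\omega_i},\qquad
b_i:=\frac{d_i}{d_i+\omega_i},\qquad
B_{-i}:=\sum_{j\ne i}b_j .
\]

\begin{theorem}\label{thm:test}
Let $\bP$ be a positive price equilibrium for claims $\bS\in[0,\Scap]^n$. Then (E1) and (E2) hold iff, for every $i$,
\begin{itemize}
\item[(a)] $B_{-i}\le\beta_i$ if $S_i>0$;
\item[(b)] $B_{-i}\ge\beta_i$ if $S_i<\Scap$;
\item[(c)] $\Scap\le n\Pi_i$.
\end{itemize}
\end{theorem}

Here $B_{-i}$ measures how strongly rivals answer a price cut by ISP $i$, and $\beta_i$ is the strongest answer under which a larger claim still pays. Condition (c) says that provoking a collapse is unprofitable.

\begin{proof}
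Let $x_j=1/P_j$, $H=\sum_jx_j=1/h$ and $B=\sum_jb_j$. At $\bP$, write $u=P_j/(1-P_j)$. Then $S_j/(P_j+S_j)=\sigma_j-u$, so
\[
\partial_P\psi(P_j,S_j)=(\sigma_j-u)^2+u^2+2u=\sigma_j^2/b_j .
\]
Denote by a dot the initial derivative along a path of prices starting at $\bP$. With $S_j$ held fixed, and $\Pi_i$ given by \eqref{reduced}, we get
\begin{align}
\big(h-\psi(P_j,S_j)\big)^{\displaystyle\cdot}&=\frac{h^2}{b_j}\,\big(\dot x_j-b_j\dot H\big),\label{d1}\\
\big(\log\Pi_i\big)^{\displaystyle\cdot}&=\frac{h(1+\omega_i)}{1-d_i}\Big(\beta_i\dot H-\sum_{j\ne i}\dot x_j\Big).\label{d2}
\end{align}
For \eqref{d2} we used $1+1/a_i=(1-d_i)/h$ and $h(1-P_i)=P_id_i$.

Note that (a) implies $B<1$. Indeed, if some $S_i>0$, then $B\le b_i+\beta_i<1$ because $d_i<1$. If all claims vanish, then $B=n/(2n+1)$.

\emph{Necessity.} Claiming $\Scap$ earns at least $\Scap/n$, by \eqref{bounds} and Lemma \ref{lem:select}. This gives (c).

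Fix $i$. For $H'$ near $H$, define $P'_j$ for $j\ne i$ by $\psi(P_j',S_j)=1/H'$. Define $P_i'$ by $\sum_l1/P_l'=H'$, and let $S_i'=G(P_i',a_i')$. Whenever $S'_i\in[0,\Scap]$, the vector $\bP'$ is a price equilibrium after $i$ claims $S_i'$. By Lemma \ref{lem:select}, that claim earns $i$ at least its revenue at $\bP'$.

Along this smooth path, $\dot x_j=b_j\dot H$ for $j\ne i$. By \eqref{d2}, the derivative of $\Pi_i$ in $H'$ has the sign of $\beta_i-B_{-i}$. By \eqref{d1} for $j=i$, and since $\partial_S\psi>0$, the derivative of $S_i'$ has the sign of $1-B$.

Suppose $S_i>0$ and take $H'$ slightly below $H$. Then $0<S_i'<S_i$, since $S'_i\ge S_i$ would give $\bP'\le\bP(\bS')\le\bP$ and hence $H'\ge H$. The deviation is feasible, so (a) holds. Therefore $B<1$. If $S_i<\Scap$, taking $H'$ slightly above $H$ is then feasible too, which gives (b).

\emph{Sufficiency.} Each $a_j$ is a concave function of the price vector. Hence the sets
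\[
\mathcal C_j:=\{\bP'\in(0,1)^n: G(P'_j,a'_j)\ge S_j\}
\]
are convex, and the logarithm of \eqref{reduced} is concave. Consider the segment from $\bP$ to a point $\bP'$. By \eqref{signs} and \eqref{d1},
\begin{equation}\label{cone}
\bP'\in\mathcal C_j\quad\Longrightarrow\quad\dot x_j\ge b_j\dot H .
\end{equation}

First take $\bP'=\bP(\bS)\ge\bP$. Summing \eqref{cone} over $j$ gives $(1-B)\dot H\ge0$. But $\dot H<0$ unless $\bP'=\bP$. This proves (E1).

Now let $i$ change its claim and let $\bP'=\bP(\bS')$. If $\bP'=\mathbf0$, the change is unprofitable by (c). Otherwise $\bP'\in\mathcal C_j$ for all $j\neq i$. By \eqref{d2} and \eqref{cone}, the initial derivative of $\log\Pi_i$ is at most a positive multiple of $(\beta_i-B_{-i})\dot H$. If the claim went down, then $\bP'\ge\bP$, so $\dot H\le0$ and (a) applies. If it went up, then $\dot H\ge0$ and (b) applies. In both cases the derivative is non-positive, and concavity gives (E2).
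\end{proof}

\subsection{Study of equal claims}

At a common rescaled price $P$, we have $d=(1-P)/n$ and $\omega=2P(n-1+P)/(1-P)$. The difference $\beta_i-B_{-i}$ has the sign of
\[
F(P):=1-\frac{(n-2)\,d}{\omega}-\frac{(n-1)\,d}{\omega^2},
\]
which is strictly increasing in $P$. At $P=\frac1{2n+1}$, we find $F=-(4n^2-8n+1)/(2n-1)^2<0$. At $P=\frac1{n+1}$, we have $\omega>1$ and $d=\frac{1}{n+1}$, so $F>1-(2n-3)d/\omega=3/(2n)$. Thus $F$ has a unique root $P^*$, which lies strictly inside $I$. Put
\[
s^*:=s(P^*),\qquad s^{**}:=\frac{(1-P^*)\,(P^*+S(P^*))}{1+Q(P^*)}.
\]
Let $U^*$ and $U^0$ be the revenues of an ISP at $\NEP(s^*)$ and $\NEP(0)$, and let $\varphi:=(1+\sqrt5)/2$.

\begin{theorem}\label{thm:equal}
For all $n\ge2$ and $m\ge1$, we have $0<s^*<\smax$ and $s^{**}\ge ns^*$. An interior claim equilibrium with equal claims exists iff $p_s\le s^{**}$. There is then only one: every ISP claims
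\[
s=\min(p_s,s^*),
\]
prices are those of $\NEP(s)$, and every ISP earns less than $U^0$. As $n\to\infty$, uniformly in $m$,
\[
\frac{s^*}{\smax}\to\frac1\varphi\approx61.8\%,\qquad
\frac{U^*}{U^0}\to\frac\varphi2\approx80.9\%,\qquad
s^{**}\sim\frac m{m+1}\cdot\frac{\varphi}{2n}.
\]
\end{theorem}

So the ISPs are caught in a prisoner's dilemma, but only up to the ceiling $s^*$. This ceiling is of order $1/n^2$, and they can keep to it under entitlements of order $1/n$. Table \ref{tab:values} gives sample values.

\begin{proof}
The inequalities follow from Lemma \ref{lem:paradox} and from $\Pi_i\ge S_i$. We apply Theorem \ref{thm:test} to the NEPs \eqref{sym}.
\begin{itemize}
\item If $P<P^*$, the claim is positive and (a) fails.
\item If $P=P^*$, then (a) and (b) hold. The claim is feasible iff $p_s\ge s^*$, and (c) reads $p_s\le s^{**}$.
\item If $P>P^*$, then (a) holds, and (b) holds iff $s(P)=p_s$. In that case (c) follows from \eqref{bounds}. By Lemma \ref{lem:paradox}, there is exactly one such $P$ when $p_s<s^*$, and none otherwise.
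\end{itemize}
Lemma \ref{lem:paradox} also identifies the prices and gives the comparison with $U^0$.

For the limits, write $P=y/n$. Uniformly in $y$ and $m$, \eqref{reduced}, \eqref{cp} and \eqref{sym} give
\begin{equation}\label{asym}
n^2S=y(1-y)+O(\tfrac1n),\qquad n^2\Pi_i=y+O(\tfrac1n),\qquad c=\tfrac m{m+1}+O(\tfrac1n).
\end{equation}
Also $\omega=2y+O(1/n)$, and $F=0$ gives $\omega^2-\omega-1=O(1/n)$. Hence $nP^*\to\varphi/2$. The maximum of $y(1-y)$ is $1/4$, its value at $\varphi/2$ is $1/(4\varphi)$, and neutrality corresponds to $y\to1$. The three limits follow.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$n=m$ & $s^*$ & $\smax$ & $s^{**}$ & $U^*/U^0$\\
\hline
2 & $4.3\%$ & $4.6\%$ & $14\%$ & $75\%$\\
3 & $1.9\%$ & $2.2\%$ & $12\%$ & $75\%$\\
4 & $1.0\%$ & $1.3\%$ & $11\%$ & $76\%$\\
5 & $0.66\%$ & $0.83\%$ & $9.4\%$ & $76\%$\\
\hline
\end{tabular}
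\caption{The ceiling on claims, compared with the threshold $\smax$ of \cite{ack}.}
\label{tab:values}
\end{table}

\subsection{Generalization to unequal claims}

An ISP that waives its fee keeps prices up for all of its rivals. One may therefore expect equilibria in which some ISPs abstain while others take the money. Whether these exist depends on the number of ISPs.

\begin{theorem}\label{thm:five}
Let $m\ge1$. If $n\ge5$, every interior claim equilibrium has equal claims. If $n\in\{2,3,4\}$, then for all $p_s$ in some non-empty open interval there is an interior claim equilibrium in which one ISP claims $p_s$ and the others claim nothing.
\end{theorem}

\begin{proof}
Let $n\ge5$ and suppose the claims are unequal. Let ISP $1$ have the highest claim and ISP $n$ the lowest. They have the largest and the smallest share, respectively. As $S_1>0$ and $S_n<\Scap$, Theorem \ref{thm:test} gives
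\begin{equation}\label{two}
B_{-1}\le\beta_1,\qquad B_{-n}\ge\beta_n .
\end{equation}
From $P_l\le d_l$ and $\sigma_l/b_l=\sigma_l+\omega_l/(1-P_l)$ we get, for every $l$,
\begin{equation}\label{easy}
h\le\frac{\sigma_l^2}{1+\sigma_l},\qquad \omega_l\le2(1-d_l),\qquad b_l\ge\frac{\sigma_l}{2+\sigma_l}.
\end{equation}

\emph{Step 1: ISP $1$ is not large.} Let $\tau=1-\sigma_1$. Since $n\ge5$, we have $\sigma_n\le\tau/4$, so $h\le\bar h:=\tau^2/(16+4\tau)$. If $\tau\le0.7$, it follows that
\[
\frac{\omega_1}\tau\ \le\ \Gamma(\tau):=\frac{2\bar h\,(1+\bar h/\tau)}{(1-\tau)(1-\tau-\bar h)} .
\]
The function $\Gamma$ is increasing on $(0,0.7]$, with $\Gamma(2/3)=87/182<1/2$ and $\Gamma(0.7)<0.66$.

By \eqref{two} and \eqref{easy}, $\beta_1\ge\tau/(2+\tau)$, that is, $\omega_1\ge\tau/2$. Hence $\tau>2/3$ and $\omega_1>1/3>d_1$.

For fixed $h$, regard $\omega=2h(1-d)/(d(d+h))$ as a function of $d$. Its derivative is below $-\omega/d$, which is below $-1$ for $d\le d_1$. So $d_l+\omega_l\le d_n+\omega_n$ for all $l$. Since $d_l\ge\sigma_l(1-P_n)$, we obtain
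\begin{equation}\label{beta}
\beta_1\ \ge\ B_{-1}\ \ge\ \frac{\tau(1-P_n)}{d_n+\omega_n}\ =\ \frac{\tau b_n}{\sigma_n}\ \ge\ \frac{\tau}{2+\tau/4}.
\end{equation}
Thus $\omega_1\ge\tau/(2-3\tau/4)>2\tau/3$. Comparing with $\Gamma$ again gives $\tau>0.7$, and so
\begin{equation}\label{small}
\sigma_1<0.3,\qquad\omega_1>0.47 .
\end{equation}

\emph{Step 2: comparing the two ISPs.} By \eqref{two}, $b_1-b_n\ge\beta_n-\beta_1$. Let $\delta=d_1-d_n=\sigma_1-\sigma_n>0$. As $\omega_n>\omega_1$, the inequality rearranges to
\begin{equation}\label{LM}
d_1+\frac{\delta}{\omega_n/\omega_1-1}\ \ge\ \big(d_1+(1-d_1)\beta_1\big)\,\frac{d_n+\omega_n}{1+\omega_n}.
\end{equation}
We have
\[
\frac{\omega_n}{\omega_1}=\frac{\sigma_1}{\sigma_n}\cdot\frac{d_1}{d_n}\cdot\frac{1-d_n}{1-d_1}\ \ge\ \frac{\sigma_1^2}{\sigma_n^2}\,(1+\delta).
\]
So the left side of \eqref{LM} is at most $d_1+\varepsilon$, where
\[
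\varepsilon:=\frac{\sigma_n^2}{\sigma_1+\sigma_n+\sigma_1^2}.
\]
This quantity increases with $\sigma_n$ and decreases with $\sigma_1$. In particular $\varepsilon\le\sigma_n/(2+\sigma_n)\le1/11$.

For the right side, \eqref{beta} and $P_n\le d_n$ give
\[
\beta_1(d_n+\omega_n)\ge\tau(1-P_n)=(1-d_1)(1-P_n)-P_nd_n\ge(1-d_1)(1-d_n)-d_n^2 .
\]
The right side is therefore at least $d_1+K/(1+\omega_n)$, where
\[
K:=(1-d_n)(1-3d_1+d_1^2)-(1-d_1)\,d_n^2 .
\]
The pair $(d_1,d_n)$ lies in $[0,0.3]\times[0,0.2]$. On this rectangle, $K>0$ and $\kappa(d_1,d_n):=K/(3-2d_n)$ is decreasing in both arguments. By \eqref{easy}, $1+\omega_n\le3-2d_n$. So \eqref{LM} implies $\varepsilon\ge\kappa(d_1,d_n)$.

\emph{Step 3: a contradiction.}
\begin{itemize}
\item If $d_1\le0.24$, then $\kappa(d_1,d_n)\ge\kappa(0.24,0.2)>0.092>1/11\ge\varepsilon$.
\item If $d_1>0.24$, then \eqref{small} gives $P_1=\omega_1d_1/(2-2d_1)>0.074$. From $d_1=\sigma_1(1-P_1)$ we get $\sigma_1>0.259$ and $d_1<0.278$. Then $h=\sigma_1P_1>0.019$, $\sigma_n\le\tau/4<0.186$ and $d_n<0.167$. Hence $\varepsilon<0.068<\kappa(0.278,0.167)\le\kappa(d_1,d_n)$.
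\end{itemize}
This proves the first statement.

\emph{Step 4: at most four ISPs.} For $\rho\ge1$, put $r=1/(n+\rho)$, $P_1=r/\rho$, and $P_j=r$ for $j\ge2$. Then $d_j=r$, so $\bP$ is a price equilibrium for the claims $S_j=0$ and $S_1=G(P_1,r/(n-1))$. We have
\[
d_1=\frac{\rho(1-P_1)}{n-1+\rho},\qquad b_j=\frac r{2-r},\qquad \beta_j=\frac{2-2r}{3-2r},\qquad \Pi_j=r^2 .
\]
At $\rho=12/7$, all quantities are rational. Their values, rounded to four places, are:
\[
\begin{array}{|c|cc|cc|cc|}
\hline
n&B_{-1}&\beta_1&B_{-j}&\beta_j&S_1&n\Pi_j\\
\hline
2&0.1556&0.2162&0.6587&0.5938&0.1261&0.1450\\
3&0.2373&0.2671&0.6447&0.6118&0.0583&0.1350\\
4&0.2877&0.2963&0.6285&0.6226&0.0340&0.1225\\
\hline
\end{array}
\]
Take $\Scap=S_1$. Then (a), (b) and (c) hold strictly, where (c) for ISP $1$ comes from \eqref{bounds}. So they hold for all $\rho$ near $12/7$. Equation \eqref{cp} completes these profiles to claim equilibria, with $p_s=S_1/(1+Q)$.

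This entitlement is an analytic function of $\rho$, zero at $\rho=1$ and positive at $12/7$. It is therefore not constant near $12/7$, and its values there cover an open interval.
\end{proof}

\subsection{Boundary equilibria}

Suppose $\bP(\bS)=\mathbf0$. A higher claim leaves prices at zero and raises the claimant's revenue. So in any claim equilibrium that is not interior, every ISP claims $p_s$.

Such an equilibrium exists whenever $p_s\ge1/n^2$. Indeed, by \eqref{bounds}, no ISP can restore positive prices while a rival claims $p_s$. Moreover $qN'(q)=\theta N(q)$ has a root in $(p_s,1)$ for $N(q)=(1-q)(q-p_s)$.

For $n\ge5$, we have $s^{**}>P^*(1-P^*)/2>n/(2n+1)^2>1/n^2$. A claim equilibrium then exists for every $p_s$.

\subsection{Summary}

With at least five ISPs, there are three regimes.
\begin{itemize}
\item If $p_s\le s^*$, the only interior equilibrium has full claims, and the paradox is unchanged.
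\item If $s^*<p_s\le s^{**}$, the only interior equilibrium has claims $s^*$. Raising the entitlement within this range has no effect on it.
\item If $p_s>s^{**}$, all ISPs claim in full and charge zero.
\end{itemize}
A boundary equilibrium may coexist with the interior one. In no equilibrium does any ISP refuse the payment altogether.

\section{Public Claims}
\label{sec:public}

\subsection{Modified set-up}

We now let the CPs observe the claims, so that an ISP can also influence their price. Fix any continuation rule of the following kind. After given claims, the providers play an interior NEP if there is one, and they play $\NEP$ if moreover the claims are equal. If there is none, they play an NEP with zero ISP prices.

\subsection{Many ISPs}

With many ISPs, the reaction of the CPs is small compared with that of rival ISPs, even for large deviations.

\begin{theorem}\label{thm:public}
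There is an $n_0$ such that, for all $n\ge n_0$ and $m\ge1$, some fee $\hat s>0$ has the following property. For every $p_s\in[\hat s,\frac1{5n}]$, the claims $(\hat s,\dots,\hat s)$ and the continuation rule form a subgame perfect equilibrium. As $n\to\infty$, uniformly in $m$, $\hat s/\smax\to1/\varphi$ and the ratio of ISP revenue to $U^0$ tends to $\varphi/2$.
\end{theorem}

\begin{proof}
Throughout, $n$ is large and implied constants are absolute. Let ISP $1$ have rescaled price $x/n$ and let the others have $y/n$. Define the claims by $S_i=G(P_i,a_i)$ and $Q$ by \eqref{cp}. Put $w=\log(1+Q)$, and
\begin{align*}
z&=\sigma_1=\frac{y}{y+(n-1)x},&
f&=\log\Pi_1=2\log\Big(1-\frac xn\Big)+\log\frac{y}{n(n-1)+y},\\
\alpha&=n^2a_2=\frac{nxy}{y+(n-2)x},&
g&=n^2S_2=\alpha-\frac{(y+\alpha/n)^2}{1+\alpha/n^2}.
\end{align*}
ISP $1$ earns $e^{f-2w}$, and its rivals claim $ge^{-w}/n^2$. We work on the set $\Omega$ where $0<x<1$, $1/6\le y<1$, $g\ge1/20$ and $S_1\ge0$. Fix $t\in[0.6,0.9]$, so that $(t,t)$ is interior to $\Omega$, and let
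\[
\Delta:=(y-t)^2+\frac{(x-y)^2}{1+nx}.
\]

\emph{Step 1: the reaction of the CPs.} Call a function on $\Omega$ \emph{tame} if it is $O(1)$, its gradient at $(t,t)$ is $(O(1/n),O(1))$, and it differs from its tangent plane at $(t,t)$ by $O(\Delta)$. A tame function differs from its value at $(t,t)$ by $O(\sqrt\Delta)$. By Taylor's formula, tameness is preserved under composition with a function whose derivatives up to order two are bounded on a convex set containing the values.

The function $y$ is tame. So is $\alpha$, whose gap to its tangent plane is
\begin{equation}\label{gap}
\frac{n(x+(n-2)y)}{(n-1)^2}-\alpha=\frac{n(n-2)}{(n-1)^2}\cdot\frac{(x-y)^2}{y+(n-2)x}\ \asymp\ \frac{(x-y)^2}{1+nx}.
\end{equation}
Next,
\[
\zeta:=z-\frac1n=\frac{(n-1)(y-x)}{n(y+(n-1)x)}=O\Big(\frac{|x-y|}{1+nx}\Big),
\]
so $|\zeta|\,(|x-t|+|y-t|)=O(\Delta)$. The tangent plane of $\zeta$ is $\zeta\cdot(y+(n-1)x)/(nt)$. Hence $\zeta$ is tame.

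If $V(x,y)$ has bounded derivatives up to order two on the unit square, these estimates show that
\[
zV=V/n+\zeta\,V(t,t)+\zeta\,(V-V(t,t))
\]
is tame. This applies to $V=x$, to $V=n^2S_1=n^2G\big(\frac xn,\frac y{n(n-1)}\big)$, and to $V=(1-x/n)\,n^2S_1$. Adding the rivals' terms, we conclude that
\[
v_1=n(1-\oD),\qquad v_2=n^2\oS,\qquad v_3=n^2E
\]
are tame. Moreover $0\le v_1\le1$ and $v_2\ge0$. By \eqref{bounds}, $v_3\ge(n-1)d_2\,g\ge(n-1)yg/n$, which is bounded away from zero.

Equation \eqref{cp} gives
\[
2nQ=\ell+\sqrt{\ell^2+4\theta v_3},\qquad \ell=\frac{n-v_1}m+\frac{v_2}n.
\]
The square root is bounded away from zero, because $\theta\ge1/2$ if $m\ge2$, and $\ell\ge n-1$ if $m=1$. So $nQ$ and $nw$ have bounded first and second derivatives in $(v_1,v_2,v_3)$. Therefore $n\,(w-w(t,t))$ is tame.

\emph{Step 2: the candidate.} Let $\mathcal L=f-2w+\lambda(\log g-w)$. At $(t,t)$, up to errors $O(1/n)$,
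\begin{gather*}
g=t(1-t),\qquad nf_x=-2,\qquad ng_x=1,\qquad nw_x=0,\\
f_y=1/t,\qquad g_y=1-2t,\qquad w_y=0 .
\end{gather*}
The equation $\mathcal L_x(t,t)=0$ thus defines a continuous function $\lambda(t)=2t(1-t)+O(1/n)$. With this choice,
\[
\mathcal L_y(t,t)=1/t+2-4t+O(1/n).
\]
By the intermediate value theorem, this vanishes at some $t=\varphi/2+O(1/n)$. Fix this $t$ and let $\hat s=s(t/n)$.

By Lemma \ref{lem:paradox}, the point $(t,t)$ is $\NEP(\hat s)$. The two limits follow from \eqref{asym}. Since $c\ge1/2$ and $\varphi/8>1/5$, each ISP earns more than $1/(5n^2)$ there. Likewise $n^2\hat s>1/20$.

\emph{Step 3: deviations.} A deviation by ISP $1$ that leads to zero prices earns at most $p_s/n\le1/(5n^2)$. Any other deviation leads to an interior NEP $(x,y)$, with $g=n^2\hat se^w>1/20$. If $y<1/6$, it earns less than $y/(n(n-1))\le1/(5n^2)$. So we may assume $(x,y)\in\Omega$.

The function $f$ is a sum of concave functions of $x$ and of $y$, with $f_{yy}\le-1/2$. The function $g$ is concave in $(y,\alpha)$, with $\partial g/\partial\alpha\ge1/2$ at $(t,t)$. By \eqref{gap} and the concavity of the logarithm, $f+\lambda\log g$ lies below its tangent plane by at least $\eta\Delta$, for an absolute constant $\eta>0$. By Step 1, $w$ differs from its tangent plane by $O(\Delta/n)$. The gradient of $\mathcal L$ vanishes at $(t,t)$, so
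\[
\mathcal L(x,y)-\mathcal L(t,t)\le-\eta\Delta+O(\Delta/n)\le0 .
\]
The rivals still claim $\hat s$, so $\log g-w$ has not changed. Hence $f-2w$ has not increased, and the deviation is unprofitable.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

We asked whether a right of refusal removes the paradox of side payments. Under our selection of price equilibria, and with claims hidden from the CPs, it does not do so in any interior equilibrium with five or more ISPs. All of them accept a payment that leaves them worse off than neutrality. With at most four ISPs, some may refuse while another collects.

The right of refusal does limit the damage. In the interior equilibrium with equal claims, the ISPs stop short of the fee that would wipe out their prices, and in a large market they keep at least about $81\%$ of their neutral revenue. A ceiling with the same limit is sustainable under public claims when there are many ISPs.

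\subsection{Future Work}

For public claims, we proved existence only for large $n$, and we did not prove uniqueness. It would be useful to know whether five remains the critical number of ISPs in that setting.

Our proofs also rely on the concavity of $G$, which comes from linear demand and inverse-price shares. Shares proportional to another power of the price would be a natural next case.

\end{document}
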